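# Synchronization Determines the Complexity of Partially Observable Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which information-sharing structures make observable partially observable stochastic games (POSGs) tractable. Liu and Zhang gave quasi-polynomial algorithms for several structures whose common-information beliefs are strategy independent. We show that the governing quantity is the *width* $W$ of the sharing schedule, the longest wait between steps at which all agents know the entire past. For every schedule, equilibria can be computed and learned in time $N^{O(W+\log N)}$, where $N$ bounds the instance size and the inverse accuracy. For two agents we give a reduction that applies to *every* schedule and shows, under the randomized Exponential Time Hypothesis, that the linear dependence on $W$ is optimal. In particular, zero-sum games in which everything becomes public after two steps are PSPACE-complete, even if the joint observation reveals the state. With a delay of one step, the same games can be solved in polynomial time. Finally, we answer in the negative Liu and Zhang's question of whether the curse of multiagents can be overcome. With full sharing and any constant amount of sensor noise, learning a coarse correlated equilibrium to inverse-polynomial accuracy takes exponentially many episodes in the number of agents.

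## 1 Introduction

Agents in a shared environment usually see different parts of it. This makes multi-agent reinforcement learning (MARL) intractable in general, and even planning is hard (Papadimitriou and Tsitsiklis, 1987; Bernstein et al., 2002). A system designer can respond in two ways: install better sensors, or let the agents communicate.

For one agent, informative sensors are enough. Under $\gamma$-observability, planning and learning take quasi-polynomial time (Golowich et al., 2022a,b). Liu and Zhang (2023) showed that several agents need communication as well. They obtained quasi-polynomial algorithms for five sharing structures, in each of which beliefs given the common information do not depend on the agents' strategies. Three of the five share everything within one step. The other two restrict how actions affect the state.

This leaves out almost every communication pattern, including the classical one in which messages arrive after a fixed delay (Witsenhausen, 1971). Their bounds are also exponential in the number of agents, and they posed the removal of this dependence as an open problem. We therefore study the following question:

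> *Exactly which ways of sharing information make partially observable MARL tractable, and can they do so for many agents?*

**Contributions.** We call a step *synchronized* if every agent then knows all earlier observations and actions. The *width* $W$ of a schedule is the longest run of steps from one synchronization to the next. Let $N$ bound the horizon, the sizes of the state, joint action and joint observation spaces, and the inverse accuracy.

First, we prove a lower bound for every two-agent schedule, however irregular (Theorem 1). It implies that zero-sum games with a two-step delay are PSPACE-complete, even to approximate within a constant fraction of the horizon (Theorem 2).

Second, we give planning and learning algorithms with complexity $N^{O(W+\log N)}$ for every schedule and every number of agents (Theorems 3 and 4). They assume neither strategy independence nor any condition on the dynamics. For two agents the upper and lower bounds match (Corollary 5).

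Third, we prove that the exponential dependence on the number of agents cannot be removed, even under full sharing (Theorem 6).

| Schedule | Width | Two-agent zero-sum observable POSGs |
|---|---|---|
| Delay at most one | $1$ | quasi-polynomial (Liu and Zhang, 2023) |
| Full exchange every $k$ steps | $k$ | $N^{O(k+\log N)}$, optimal in $k$ |
| Fixed delay of two or more | the horizon | PSPACE-complete |
| Any schedule | $W$ | $N^{O(W+\log N)}$, optimal in $W$ |

Both lower bounds have the same cause. Observability makes the Bayes filter forget the past, but equilibrium play can be forced to remember it. A mixed action encodes a whole vector, and revealing one sample does not destroy that vector if a fresh sample has already been drawn. An opponent can force consecutive vectors to agree by betting on their difference. A chain of overlapping secrets, each kept for only one step, thus carries a large memory through the entire game.

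### 1.1 Related Work

**Delayed and periodic sharing.** Games with an information lag go back to Scarf and Shapley (1957). In control, Varaiya and Walrand (1978) showed that Witsenhausen's proposed separation principle holds for delay one and fails for longer delays. Nayyar et al. (2011) found dynamic programs for every delay, and Guvercin et al. (2026) gave best-response dynamic programs for games. These are structural results and do not determine computational complexity. Ooi et al. (1997) proved a separation theorem for periodic sharing. We borrow from them the idea of treating a period as one stage.

**Partially observable MARL.** The strategy-independence condition is due to Nayyar et al. (2014). Liu et al. (2022) obtained sample bounds polynomial in the joint action and observation spaces, using intractable oracles. Cai et al. (2024) obtained polynomial samples and quasi-polynomial time under strategy independence, when states are visible in training. Closest to our classification is Liu et al. (2026), on team optima in cooperative problems. They show that non-classical information structures are PSPACE-hard as a class, and they solve several quasi-classical ones, some without strategy independence. We study equilibria and treat each schedule individually.

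**The curse of multiagents.** In fully observed Markov games, coarse correlated equilibria can be learned with sample complexity polynomial in the individual action spaces (Jin et al., 2021; Song et al., 2021). Jordan and Kamgarpour (2026) study independent learning in partially observable potential games with decoupled dynamics. Theorem 6 shows that general-sum games need assumptions beyond observability and sharing.

**Techniques.** Tracking the unsatisfied clauses of a formula is an idea from Papadimitriou and Tsitsiklis (1987). The bets in our reduction are the value vectors of Smallwood and Sondik (1973), used much as in the dual game of De Meyer (1996). The new element is to store both objects in mixed actions, so that nothing stays hidden for long. Our upper bounds combine filter stability and exploration from Golowich et al. (2022a,b) with known regret-minimization methods.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{a:b}=(x_a,\dots,x_b)$. The set of distributions on $X$ is $\Delta(X)$, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes universal constants.

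## 2 Preliminaries

### 2.1 POSGs and information sharing

**Model.** A POSG has $n$ agents, horizon $H$ and state space $\mathcal S$. Agent $i$ has action space $\mathcal A_i$ and observation space $\mathcal O_i$. Let $S$, $A$ and $O$ be the numbers of states, joint actions and joint observations, with $A,O\ge2$.

The initial state has law $\mu_1$. At step $h$, a joint observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn and the agents simultaneously choose $a_h$. Agent $i$ earns $r_{i,h}(s_h,a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The game is *zero-sum* if $n=2$ and $r_1+r_2=1$. It is *cooperative* if all rewards coincide. We write $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$.

**Assumption 1** ($\gamma$-observability; Even-Dar et al., 2007). For all $h$ and all $b,b'\in\Delta(\mathcal S)$,
$$\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1 .$$

When $\gamma=1$, the joint observation determines the state.

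**Definition 1** (Sharing schedule). A schedule gives, for each ordered pair of agents $i\ne j$, nondecreasing integers $0\le u_{ij}(h)\le h$ and $0\le v_{ij}(h)\le h-1$. When it acts at step $h$, agent $j$ knows its own $o_{j,1:h}$ and $a_{j,1:h-1}$. It also knows the *delivered* data $o_{i,1:u_{ij}(h)}$ and $a_{i,1:v_{ij}(h)}$ of every other agent $i$.

Thus the schedule is fixed in advance and each stream arrives in order. It is otherwise arbitrary.

**Definition 2** (Width). Step $h$ is *synchronized* if $u_{ij}(h)\ge h-1$ and $v_{ij}(h)=h-1$ for all $i\ne j$. In particular, step 1 is synchronized. A *block* consists of a synchronized step and the unsynchronized steps that immediately follow it. The *width* $W$ is the length of the longest block.

### 2.2 Policies and value functions

A *behavior policy* maps an agent's information to a distribution over its actions. A *joint policy* $\pi$ uses a random seed, drawn before the episode, to select one behavior policy per agent. It is a *product policy* if the selections are independent. A *centralized policy* is a mixture of maps from $(\tau_h,o_h)$ to joint actions. Every joint policy induces a centralized one. The value of agent $i$ is $V_i^\pi=\mathbb E_\pi\sum_h r_{i,h}(s_h,a_h)$.

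### 2.3 Solution concepts

**Definition 3** (Equilibria). A joint policy is:

- an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if no agent gains more than $\epsilon$ by switching to a behavior policy that ignores the seed;
- an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if it is an $\epsilon$-CCE and a product policy;
- an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if no agent gains more than $\epsilon$ from a *modification* $\varphi$, which at information $I$ replaces the recommended action $b$ by $\varphi(I,b)$.

Every $\epsilon$-NE and every $\epsilon$-CE is an $\epsilon$-CCE.

An algorithm *finds* an equilibrium in time $T$ if both producing the policy and executing it for one episode take time at most $T$. Our computational lower bounds therefore cover implicitly represented policies too. As in Liu and Zhang (2023), training is centralized: a learner may run centralized policies, and it sees the joint observations and the rewards. Throughout, $\epsilon,\delta\in(0,1/2)$.

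## 3 Sharing Schedules in Applications

**Example 1** (Delay at most one). Full sharing, one-step delayed sharing and one-directional one-step delay all have $W=1$. These are the structures that Liu and Zhang (2023) solve without restricting the dynamics.

**Example 2** (Periodic sharing). The agents exchange their logs every $k$ steps, so $W\le k$. For $k\ge2$ strategy independence fails. At the second step of a period the previous actions are private, and their conditional law is set by the strategies.

**Example 3** (Fixed delays). Each link has its own constant latencies $d_{ij}\ge0$ and $d'_{ij}\ge1$, so that $u_{ij}(h)=\max\{h-d_{ij},0\}$ and $v_{ij}(h)=\max\{h-d'_{ij},0\}$. If every latency is at most one, then $W=1$. Otherwise $W=H$.

**Example 4** (Taking turns). Two agents share a half-duplex link and alternate in sending their whole backlog. Every item arrives within two steps, yet $W=H$. If both instead send at every second step, the traffic and the maximum latency are the same, but $W=2$.

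## 4 Hardness without Synchronization

A *$K$-round formula* is a CNF formula with $m$ clauses whose variables are split into $K$ groups of at most $q$ variables each. The groups are assigned in order. Each group is either *chosen* by a player who sees the earlier assignments, or *random*, meaning drawn uniformly. Let $F$ be the least expected number of violated clauses that the player can achieve.

**Theorem 1.** Fix a rational $\gamma\in(0,1)$. Take any two-agent schedule with horizon $H$ and width $W$, and any $K$-round formula with $2K\le W$. In time $\mathrm{poly}(2^q,m,H)$ one can construct a $\gamma$-observable zero-sum POSG with this schedule and a number $R\le\mathrm{poly}(m,K)$ with the following properties. We have $S,A,O\le\mathrm{poly}(2^q,m)$, and every $\epsilon$-CCE $\pi$ satisfies
$$\Big|V_1^\pi-\Big(\frac H2-\frac FR\Big)\Big|\le\frac1{16R}+\epsilon .$$
If no observation is delivered during the step in which it is made, the game is $1$-observable.

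The schedule is an input to the reduction. It may withhold only actions or only observations, and the agent whose data is late may change at every step.

**Theorem 2.** Consider two-agent zero-sum POSGs with fixed delays as in Example 3, at least one of which is two or more. For every $\gamma\in(0,1)$, it is PSPACE-complete to distinguish $\gamma$-observable games of value at least $0.9H$ from those of value at most $0.1H$. If all observation delays are at least one, this also holds for $\gamma=1$.

So shortening the delay from ten steps to two leaves the complexity class unchanged, whereas shortening it from two to one makes the problem tractable.

## 5 Planning and Learning with Bounded Width

### 5.1 Planning

**Theorem 3.** Consider a POSG that satisfies Assumption 1, with any schedule of width $W$. One can find an $\epsilon$-CE, and hence an $\epsilon$-CCE, in time
$$n\,(AO)^{C\left(W+\gamma^{-4}\log\frac{SH}{\epsilon}\right)} .$$
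If the game is zero-sum or cooperative, one can find an $\epsilon$-NE in the same time. For $\gamma=1$, the time is $n\,(AO)^{CW}\mathrm{poly}(H/\epsilon)$.

### 5.2 Learning

**Theorem 4.** In the setting of Theorem 3, suppose that the initial law, transitions, emissions and rewards are unknown. The same equilibria can be learned, with probability at least $1-\delta$, with time and number of episodes at most
$$n\,(AO)^{C\left(W+\gamma^{-4}\log\frac{SHO}{\gamma\epsilon}\right)}\log\frac n\delta .$$

For $W=1$ these are the bounds of Liu and Zhang (2023). Up to the constant in the exponent, their bounds survive if the agents communicate only once every $\log(SH/\epsilon)$ steps.

### 5.3 Optimality of the exponent

The randomized Exponential Time Hypothesis (ETH) says that no randomized algorithm decides 3SAT on $v$ variables in time $2^{o(v)}$. Let $N=\max\{S,A,O,H,1/\epsilon\}$.

**Corollary 5.** Fix $\gamma\in(0,1)$. Fix also a polynomial-time computable sequence of two-agent schedules, one for each horizon, whose widths satisfy $W(H+1)\le2W(H)$. Consider finding an $\epsilon$-NE of a $\gamma$-observable zero-sum POSG with these schedules.

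1. Time $N^{O(W+\log N)}$ suffices.
2. Assume randomized ETH and $W(H)/\log H\to\infty$. Then time $N^{o(W)}$ does not suffice, even when $N\le\mathrm{poly}(H)$ and an $\epsilon$-CCE is acceptable.

In particular, the problem is quasi-polynomial if $W=(\log H)^{O(1)}$. Under randomized ETH, it is not quasi-polynomial if $W=(\log H)^{\omega(1)}$.

The term $\log N$ is needed already for a single agent, by the ETH lower bound of Golowich et al. (2022a).

**Remark 1.** With more agents, the lower bounds apply to the schedule restricted to any pair: give the other agents one action and one observation each. The dependence on $W$ is therefore tight for CE and CCE whenever some pair attains the width. This holds for all fixed-delay networks, and for all schedules in which every link follows the same timetable.

## 6 The Curse of Multiagents

The preceding bounds depend on the joint action space, which is exponential in the number of agents. Even the most generous sharing does not remove this dependence.

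**Theorem 6.** Let $\gamma\in(0,1)$ and $n\ge1$. There is a family of $\gamma$-observable general-sum POSGs with $n+1$ agents, two actions per agent, full sharing, $S=O=4n$ and $H=n+1$, for which the following holds. Let $\epsilon=(1-\gamma)/(40n^2)$. Any algorithm that outputs an $\epsilon$-CCE with probability at least $3/4$ on every member needs at least $2^{n-3}$ episodes. This is so even if it knows the transitions and emissions, and even if it may replace episodes by queries to a generative model.

Under full sharing, $\gamma=1$ gives a Markov game, where polynomially many episodes suffice. Any fixed amount of sensor noise therefore brings back the exponential dependence. The joint observation space here has only linear size, so the cause is not the cost of learning the sensors.

## 7 Technical Details

### 7.1 Proof of Theorem 1

**Step 1: Keepers and tokens.** Take $w=2K$ consecutive steps inside one block and renumber them $1,\dots,w$. Steps $2,\dots,w$ are not synchronized, and deliveries are in order. So for each $t\in[w-1]$ there is an agent $k(t)$ such that the other agent lacks at least one of $o_{k(t),t}$ and $a_{k(t),t}$ at step $t+1$. Call $k(t)$ the *keeper* at $t$, and the other agent the *responder*.

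After renaming the agents, $k(t)=2$ for at least $K$ values of $t$. Place the rounds of the formula, in order, at $K$ such values. Let $\ell_t$ be the assignment made at $t$, which is empty if no round is placed there. Let $D_t$ be the $m\times m$ diagonal matrix whose $j$th entry is $0$ if $\ell_t$ satisfies clause $j$, and $1$ otherwise. Note that $D_t=I$ whenever $k(t)=1$.

For $\theta\in(0,1]$, define the set of *tokens*
$$X_\theta=\{\pm(m/\theta)e_j: j\in[m]\}\subset\mathbb R^m .$$
To *draw a token with mean* $c\in[0,1]^m$, choose $\pm(m/\theta)e_j$ with probability $(1\pm\theta c_j)/(2m)$. Its expectation is $c$. Fix $\theta=1/(128mK)$. Identify $X_\theta$ with $\mathbb Z_{2m}$, and write $\oplus$ for addition in that group.

Until Step 5, suppose that $o_{k(t),t+1}$ is never delivered at step $t+1$.

**Step 2: The game.** At step $t$ the following happens.

- Agent 1 plays an *open token* $\alpha_t\in X_1$, and agent 2 plays an open token $\beta_t\in X_1$. At the two ends we override these by setting $\beta_1=\mathbf 1$ and $\alpha_w=\mathbf 1$.
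- If $t<w$, the state contains a fresh uniform *pad* $z_t\in\mathbb Z_{2m}$, which only the keeper observes. The keeper selects a *sealed token* $y_t\in X_\theta$ by including $y_t\oplus z_t$ in its action.
- If a chosen round is placed at $t$, agent 1 includes $\ell_t$ in its action. If a random round is placed there, the transition draws $\ell_t$.

The next state is $s_{t+1}=(\ell_t,\alpha_t,\beta_t,y_t,z_{t+1})$. Both agents observe the first three components. Only $k(t)$ observes $y_t$, and only $k(t+1)$ observes $z_{t+1}$. Unused action components are ignored. Unused state components are shown to both agents, as is the whole state outside these $w$ steps. The joint observation determines the state, so the game is $1$-observable.

Let $\Phi_t=\langle\alpha_t,\beta_t\rangle$. Agent 1 pays agent 2 the amount $\Phi_1$ at step 1. At step $t+1$ it pays
$$
C_t=\begin{cases}
\langle y_t,g_t\rangle, & \text{with } g_t=D_t\alpha_{t+1}-\alpha_t, & \text{if } k(t)=2,\\[2pt]
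\langle y_t,g_t\rangle+\Phi_{t+1}-\Phi_t, & \text{with } g_t=\beta_t-\beta_{t+1}, & \text{if } k(t)=1.
\end{cases}
$$
This is a function of $(s_{t+1},a_{t+1})$. The vector $g_t$ depends only on $\ell_t$ and the responder's tokens, and $\|g_t\|_1\le2m$.

**Step 3: Honest policies.** Fix an optimal way of playing the formula, and define
$$\bar\beta_t=D_{t-1}\cdots D_1\mathbf 1,\qquad \bar\alpha_t=\mathbb E\big[D_t\cdots D_{w-1}\mathbf 1\mid \ell_{1:t-1}\big],$$
where the expectation is under that optimal play. Both vectors lie in $[0,1]^m$ and depend only on the public assignments $\ell_{1:t-1}$. They satisfy $\bar\beta_1=\bar\alpha_w=\mathbf 1$ and
$$\bar\beta_{t+1}=D_t\bar\beta_t,\qquad \bar\alpha_t=\mathbb E[D_t\bar\alpha_{t+1}\mid\ell_{1:t-1}],\qquad\langle\bar\alpha_1,\mathbf 1\rangle=F. \tag{1}$$

*Honest agent 1* plays the formula optimally and draws each of its tokens at step $t$ with mean $\bar\alpha_t$. *Honest agent 2* draws each of its tokens at step $t$ with mean $\bar\beta_t$. All draws use fresh independent randomness, and unused action components are held constant.

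**Lemma 1.** Suppose the keeper at $t$ is honest. Given $\ell_{1:t-1}$, the token $y_t$ is independent of the responder's information and private randomness at step $t+1$. This remains true if the responder is also told all payments made before step $t+1$.

*Proof.* Up to that decision, $y_t$ enters the agents' data in two places. One is $o_{k(t),t+1}$, which has not been delivered. The other is the component $y_t\oplus z_t$ of $a_{k(t),t}$. The pad otherwise appears only in $o_{k(t),t}$. By the choice of the keeper, the responder sees at most one of $z_t$ and $y_t\oplus z_t$. Either one alone is uniform and independent of $y_t$. Finally, no payment before step $t+1$ involves $y_t$. ∎

Hence, when the keeper is honest and draws with mean $c$,
$$\mathbb E\langle y_t,g_t\rangle=\mathbb E\langle c,g_t\rangle. \tag{2}$$

**Step 4: Each honest policy guarantees $F$.** First let agent 2 be honest and agent 1 arbitrary. Open tokens are played simultaneously, so $\mathbb E\Phi_t=\mathbb E\langle\alpha_t,\bar\beta_t\rangle$.

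- If $k(t)=2$, then (1) and (2) give $\mathbb EC_t=\mathbb E\langle\bar\beta_t,D_t\alpha_{t+1}-\alpha_t\rangle=\mathbb E\Phi_{t+1}-\mathbb E\Phi_t$.
- If $k(t)=1$, then $\beta_t$ and $\beta_{t+1}$ have the same conditional mean given $y_t$ and the past. So $\mathbb E\langle y_t,g_t\rangle=0$, and again $\mathbb EC_t=\mathbb E\Phi_{t+1}-\mathbb E\Phi_t$.

The expected total payment telescopes to $\mathbb E\Phi_w=\mathbb E\langle\mathbf 1,\bar\beta_w\rangle$, the expected number of violated clauses. Agent 1 makes each assignment independently of the later random rounds, so this is at least $F$.

Now let agent 1 be honest and agent 2 arbitrary. Then $\mathbb E\Phi_t=\mathbb E\langle\bar\alpha_t,\beta_t\rangle$.

- If $k(t)=2$, then by (1) both $\alpha_t$ and $D_t\alpha_{t+1}$ have conditional mean $\bar\alpha_t$ given $y_t$ and the past. So $\mathbb EC_t=0$.
- If $k(t)=1$, then $\bar\alpha_{t+1}=\bar\alpha_t$. By (2), $\mathbb E\langle y_t,g_t\rangle=\mathbb E\Phi_t-\mathbb E\Phi_{t+1}$, and again $\mathbb EC_t=0$.

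The expected total payment is $\mathbb E\Phi_1=F$.

**Step 5: Observations that are delivered at once.** Suppose that, for some $t$, the observation $o_{k(t),t+1}$ is delivered at step $t+1$. We can no longer show $y_t$ to the keeper alone. Let $\eta=\min\{(1-\gamma)/2,\,1/8\}$. For each such $t$ we make three changes.

(a) Neither agent observes $y_t$. Both observe a signal $\hat y$ with law
$$Q(\hat y\mid y_t)=(1-\eta)\,\mathbb 1[\hat y=y_t]+\frac{\eta}{2m}.$$

(b) At step $t+1$ the responder also submits a *report* $\tilde y\in X_\theta$. The term $\langle y_t,g_t\rangle$ in $C_t$ is multiplied by the weight $1/(2m\,Q(\tilde y\mid y_t))$, which is at most $1/\eta$.

(c) The keeper pays the responder a bonus $B\big(\mathbb 1[\tilde y=y_t]-Q(y_t\mid y_t)\big)$, where $B=8m^2/(\theta\eta)$.

For every real vector $f$ we have $\|Qf\|_1\ge(1-\eta)\|f\|_1-\eta|\sum_yf(y)|\ge(1-2\eta)\|f\|_1$. The joint observation determines the other state components, so the game is $\gamma$-observable. An honest agent reports $\tilde y=\hat y$ and otherwise ignores signals and reports.

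Suppose the responder is honest. Given $y_t$ and $g_t$, the weight has mean $\sum_{\hat y}1/(2m)=1$ and the bonus has mean $0$. So Step 4 is unchanged at $t$.

Suppose instead that the keeper is honest, and draws $y_t$ from the law $p$ with mean $c$. Lemma 1 applies to all of the responder's information other than $\hat y$. The responder's posterior is therefore
$$\frac{p(y)\,Q(\hat y\mid y)}{\bar p(\hat y)},\qquad\text{where}\quad \bar p(\hat y)=\sum_yp(y)Q(\hat y\mid y)\in\Big[\frac{1-\theta}{2m},\frac{1+\theta}{2m}\Big].$$
It gives the event $y_t=\hat y$ probability at least $(1-\eta)(1-\theta)/(1+\theta)\ge3/4$. A false report thus loses at least $B/2$ in expected bonus. The weighted term has absolute value at most $2m^2/(\theta\eta)=B/4$, so a false report gains at most $B/2$ from it.

We may therefore bound the responder's gain at $t$ by assuming a truthful report, with its tokens unchanged. The bonus then has mean zero. The weighted term has conditional expectation
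$$\sum_y\frac{p(y)Q(\hat y\mid y)}{\bar p(\hat y)}\cdot\frac{\langle y,g_t\rangle}{2m\,Q(\hat y\mid y)}=\frac{\langle c,g_t\rangle}{2m\,\bar p(\hat y)} .$$
Since $|\langle c,g_t\rangle|\le2m$, this is within $4m\theta$ of $\langle c,g_t\rangle$, the quantity used in (2).

Summing over $t$, the guarantees of Step 4 lose at most $8mK\theta=1/16$. Honest agent 1 pays at most $F+1/16$ in expectation, and honest agent 2 receives at least $F-1/16$.

**Step 6: Normalizing the rewards.** Let $R\le\mathrm{poly}(m,K)$ be at least twice the largest absolute payment in one step. Set $r_{1,h}=\frac12-(\text{payment at step }h)/R$ and $r_{2,h}=1-r_{1,h}$. In an $\epsilon$-CCE, each agent earns at least its honest guarantee minus $\epsilon$. Since $V_1^\pi+V_2^\pi=H$, the claimed bound follows. Each state, action and observation consists of a constant number of tokens, pads and assignments, which gives the size bounds. ∎

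### 7.2 Proof of Theorem 2

**Step 1: A formula with a gap.** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992). Make each bit of the prover a chosen round and each coin a random round. Encode the verifier's final test as a CNF formula, with its auxiliary variables as additional chosen rounds. This standard construction (compare Condon et al., 1997) gives a polynomial-size formula with $q=1$. It has $F=0$ on yes-instances and $F\ge1/2$ on no-instances.

**Step 2: Amplifying the gap.** No step after the first is synchronized, so we can place $M$ copies of the game of Section 7.1 one after another. Add to the state a public counter that increases by one at step $h$ with probability $r_{1,h}$. This preserves observability.

The honest guarantees hold in each copy conditionally on any earlier play. By the last sentence of Lemma 1, the counter does not affect them. On a yes-instance, honest agent 1 makes the expected increase per copy at least $w/2-1/(16R)$. On a no-instance, honest agent 2 makes it at most $w/2-7/(16R)$.

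Take $M=\lceil Cw^2R^2\rceil$. By Azuma's inequality, in either case the counter ends on the honest agent's side of the threshold $M(w/2-1/(4R))$ with probability at least $0.99$. Append $99Mw$ steps that give agent 1 reward $1$ if the counter ended above the threshold, and $0$ otherwise. Now $H=100Mw$. The value is at least $0.9H$ on yes-instances and at most $0.1H$ on no-instances.

**Step 3: Membership in PSPACE.** We use the common-information expansion of a zero-sum game (compare Kartik and Nayyar, 2021). Let $c_h$ be all data delivered in either direction by step $h$. The delays are constant, so the rest of an agent's information takes polynomially many values. A *prescription* $\sigma_{i,h}$ maps this remaining information to $\Delta(\mathcal A_i)$, with probabilities rounded to $C\log(AH)$ bits. It has polynomial size. Consider
$$\sum_{c_1}\max_{\sigma_{1,1}}\min_{\sigma_{2,1}}\ \sum_{c_2\supseteq c_1}\cdots\sum_{c_H\supseteq c_{H-1}}\max_{\sigma_{1,H}}\min_{\sigma_{2,H}}\ \sum_{\omega}\mathbb P_\sigma(\omega)\,r_1(\omega).$$
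Here $\omega$ ranges over trajectories consistent with $c_H$, $\mathbb P_\sigma(\omega)$ is its probability under the prescriptions, and $r_1(\omega)$ is agent 1's total reward. Depth-first evaluation of this expression uses polynomial space.

By the minimax theorem and Kuhn's theorem, both agents have optimal behavior policies. Replace each maximum by the prescription of agent 1's rounded optimal policy. The remaining minima then compute a reply of agent 2 to that policy. Hence the expression is at least the value minus the rounding error. By symmetry it is at most the value plus the rounding error. That error is below $0.01H$ for large $C$. ∎

### 7.3 Proof of Theorem 3

Let $b_h$ be the law of $s_h$ given $\tau_h$. It does not depend on the policy. Let the *window* $x_h$ consist of the last $\min\{L,h-1\}$ observation–action pairs of $\tau_h$. Write $\mathrm{Post}(x;b)$ for the law of $s_h$ given the window $x$, when the state at the start of the window has prior $b$. Define it arbitrarily if $x$ is impossible under $b$.

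**Fact A** (Filter stability; Golowich et al., 2022a, restated as Theorem 2.1 of Golowich et al., 2022b). Suppose that $b\le b'/\phi$ entrywise and $L\ge C\gamma^{-4}\log\frac1{\xi\phi}$. If the window $x$ is generated by running any centralized policy for $L$ steps from the prior $b$, then
$$\mathbb E\|\mathrm{Post}(x;b)-\mathrm{Post}(x;b')\|_1\le\xi .$$

Their windows begin with an action and end with an observation. To match conventions, prepend a dummy step and note that a transition does not increase $\ell_1$ distance.

**Step 1: Finite-window models.** For a belief $b$, let $\Psi_{i,h}(b)=(p,\rho)$, where
$$p(o)=\sum_sb(s)\mathbb O_h(o\mid s),\qquad \rho(o,a)=\sum_sb(s)\mathbb O_h(o\mid s)\,r_{i,h}(s,a).$$
Use the norm $\|(p,\rho)\|=\sum_o\big(|p(o)|+\max_a|\rho(o,a)|\big)$. Then $\|\Psi_{i,h}(b)-\Psi_{i,h}(b')\|\le2\|b-b'\|_1$.

A *window model* specifies a law $\hat p_h(\cdot\mid x)$ for $o_h$ and rewards $\hat r_{i,h}(x,o,a)\in[0,1]$. Together with the schedule, it defines a game whose values we denote by $\hat V$. Put $\hat\Psi_{i,h}(x)=(\hat p_h,\hat p_h\hat r_{i,h})$. Call the model *$\xi$-accurate* if
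$$\mathbb E_\pi\|\Psi_{i,h}(b_h)-\hat\Psi_{i,h}(x_h)\|\le\xi$$
for all $i$, $h$ and centralized $\pi$, with the expectation taken in the true game.

For such a model,
$$|V_i^\pi-\hat V_i^\pi|\le H^2\xi\quad\text{for all centralized }\pi. \tag{3}$$
To see this, take $\pi$ deterministic. Replacing the true expected reward at step $h$ by the model's costs at most $\xi$. Replacing the observation kernels one at a time shows that the two laws of $\tau_h$ differ by at most $(h-1)\xi$ in $\ell_1$. Summing over $h$ gives (3).

For planning, let $\hat\Psi_{i,h}(x)=\Psi_{i,h}(\mathrm{Post}(x;b'))$. Here $b'=\mu_1$ if the window starts at step 1, and $b'$ is uniform otherwise. Apply Fact A with $\phi=1/S$, conditionally on the history before the window. The model is $2\xi$-accurate when $L\ge C\gamma^{-4}\log(S/\xi)$. If $\gamma=1$, it is exact with $L=1$.

**Step 2: Solving one block.** At the first step $h$ of a block, every agent knows $x_h$. Fix this window, and fix continuation payoffs that depend on the window at the end of the block. In the model, the block is then an extensive-form game with perfect recall, at most $(AO)^W$ leaves, and payoffs $U_i\in[0,H]$.

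The next lemma uses regret matching (Hart and Mas-Colell, 2000) with counterfactual values (Zinkevich et al., 2007), in the manner of Morrill et al. (2021). We include the proof for completeness.

**Lemma 2.** An $\epsilon'$-CE of a block game can be computed in time $n\cdot\mathrm{poly}((AO)^W,H/\epsilon')$. If the payoffs are identical, so can an $\epsilon'$-NE.

*Proof.* With identical payoffs, repeatedly let an agent switch to a best response whenever that gains more than $\epsilon'$. This stops within $H/\epsilon'$ switches.

In general, fix a profile $\pi$ of behavior policies and an agent $i$. For an information set $I$, suppose that $i$ takes the actions leading to $I$, plays $a$ there, and then follows $\pi_i$. Let $v(I,a)\in[0,H]$ be its expected payoff, counted only on plays that reach $I$. Switching from $\pi_i$ to another policy $\pi_i'$ one step at a time gives
$$U_i(\pi_i',\pi_{-i})-U_i(\pi)=\sum_I\pi_i'[I]\sum_a\big(\pi_i'(a\mid I)-\pi_i(a\mid I)\big)v(I,a), \tag{4}$$
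where $\pi_i'[I]$ is the product of the probabilities of $i$'s own actions leading to $I$.

Let $I_1,\dots,I_k$ be the information sets of $i$ that precede $I$. For a sequence $\varsigma\in\mathcal A_i^k$ of recommendations, put
$$\lambda(I,\varsigma)=\prod_{j\le k}\pi_i(\varsigma_j\mid I_j),\qquad G(I,\varsigma,b,a)=\lambda(I,\varsigma)\,\pi_i(b\mid I)\,\big(v(I,a)-v(I,b)\big).$$
The vector $G$ has $d\le(AO)^{CW}$ coordinates. By (4), the gain from a modification $\varphi$ is the sum of $G$ over a set of coordinates that depends only on $\varphi$. These are the coordinates where $a=\varphi(I,b)$ and each $\varphi(I_j,\varsigma_j)$ is the action leading toward $I$.

We construct profiles $\pi^1,\dots,\pi^T$. For each agent, let $Z$ be the sum of its vectors $G$ so far, and let $Z_+$ be the positive part. Define its next policy from the root downward. At $I$, use a stationary distribution of the continuous-time Markov chain on $\mathcal A_i$ whose rate from $b$ to $a$ is $\sum_\varsigma\lambda(I,\varsigma)Z_+(I,\varsigma,b,a)$. The weights $\lambda(I,\varsigma)$ refer to the new policy and are already determined.

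Stationarity gives $\langle Z_+,G\rangle=0$, whatever the other agents play. So $\|Z_+\|_2^2$ grows by at most $\|G\|_2^2\le dH^2$ per iteration. Rounding the stationary distributions to precision $1/T$ changes only the constant. Under the uniform mixture of $\pi^1,\dots,\pi^T$, every modification therefore gains at most $\|Z_+\|_1/T\le CdH/\sqrt T$. Take $T=\lceil(CdH/\epsilon')^2\rceil$. ∎

**Step 3: Backward induction over blocks.** Process the blocks from last to first. For each block and each initial window, apply Lemma 2 with $\epsilon'=\epsilon/(4H)$. Use as continuation payoffs the values of the policies already computed for the later blocks. Use independent seeds in different blocks.

Suppose $k$ blocks remain. We claim that, from any history, no modification gains more than $k\epsilon'$ in the model. By induction, the later blocks contribute at most $(k-1)\epsilon'$. Once the history is fixed, what the modification does in the current block is a modification of the block game, so it gains at most $\epsilon'$ more. This covers modifications that depend on the entire past.

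Choose $\xi$ so that the value error in (3) is at most $\epsilon/8$. The resulting policy is an $(\epsilon/2)$-CE of the true game. In the cooperative case it is a product policy, and hence an $\epsilon$-NE.

In the zero-sum case, let $V$ be agent 1's value under this policy. The CCE inequalities say that agent 1's marginal policy guarantees at least $V-\epsilon/2$, and that agent 2's marginal holds agent 1 to at most $V+\epsilon/2$. The product of the marginals is thus an $\epsilon$-NE. It is executed by giving each agent an independent copy of the seeds.

There are at most $H(AO)^L$ block games, which gives the stated running time. ∎

### 7.4 Proof of Theorem 4

By Section 7.3, it suffices to learn an accurate window model. We use the single-agent learner as a black box.

**Fact B** (Golowich et al., 2022b, Theorem 3.1). Consider a $\gamma$-observable POMDP whose rewards are $[0,1]$-valued functions of the observations. An $\alpha$-optimal policy can be learned with probability $1-\delta$, with time and episodes at most $(AO)^{C\gamma^{-4}\log(SHO/(\alpha\gamma))}\log(1/\delta)$.

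**Step 1: Finding exploratory policies.** The following is a variant of the spanner argument of Golowich et al. (2022b). Let $d^\pi$ be the law of $s_g$ under $\pi$, for a fixed step $g$.

**Lemma 3.** Let $\xi\in(0,1)$. There is a $\phi$ with $1/\phi\le\mathrm{poly}(SO/(\gamma\xi))$ for which the following holds. With $\mathrm{poly}(SO/(\gamma\xi))$ calls to Fact B and empirical estimates, all of inverse-polynomial accuracy, one can find a centralized policy $\bar\pi$ such that the set $\mathcal U=\{s:d^{\bar\pi}(s)<\phi\}$ satisfies $d^\pi(\mathcal U)\le\xi$ for every centralized $\pi$.

*Proof.* Let $f(\pi)=\mathbb O_g^\top d^\pi$ be the law of $o_g$. Take a small $\kappa\le1/O$ and start with $M=\kappa I$.

For each row $u$ of $M^{-1/2}$ and each sign, apply Fact B with reward $(1\pm\sqrt\kappa\,u(o_g))/2$ and accuracy $\sqrt\kappa/2$. This finds a policy that maximizes $\pm\langle u,f(\pi)\rangle$ to within $1$. Estimate its law of $o_g$ by $\hat f$, with $\ell_1$ error at most $\kappa$. If one of these estimates has $\|M^{-1/2}\hat f\|_2\ge1$, keep that policy, add $\hat f\hat f^\top$ to $M$, and repeat. Otherwise stop.

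Each addition at least doubles $\det M$. After $J$ additions, $2^J\kappa^O\le\det M\le(\kappa+J)^O$. So we keep policies $\pi_1,\dots,\pi_J$ with $1\le J\le C\,O\log(O/\kappa)$. Let $\bar\pi$ be their uniform mixture.

At termination, every $\pi$ has $|\langle u,f(\pi)\rangle|\le3$ for every row $u$. Hence $\|M^{-1/2}f(\pi)\|_2\le3\sqrt O$. Write
$$f(\pi)=\kappa M^{-1}f(\pi)+\sum_jc_j\hat f_j,\qquad c_j=\hat f_j^\top M^{-1}f(\pi).$$
Since $M\succeq\hat f_j\hat f_j^\top$, we have $|c_j|\le3\sqrt O$. It follows that
$$\Big\|f(\pi)-\sum_jc_jf(\pi_j)\Big\|_1\le e:=3O\sqrt\kappa+3\sqrt O\,J\kappa .$$

Every $y\in\mathbb R^S$ satisfies $\|y\|_1\le(3/\gamma)\|\mathbb O_g^\top y\|_1$. Indeed, the sum of its entries has absolute value at most $\|\mathbb O_g^\top y\|_1$, and Assumption 1 applies once that sum is subtracted from one coordinate. Taking $y=d^\pi-\sum_jc_jd^{\pi_j}$ gives
$$d^\pi(\mathcal U)\le3\sqrt O\,JS\phi+3e/\gamma .$$
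Choose $\kappa$, and then $\phi$, to make each term at most $\xi/2$. ∎

**Step 2: The exploratory prior is accurate.** Fix $h$, take $L\ge C\gamma^{-4}\log\frac1{\xi\phi}$, and let $g=\max\{h-L,1\}$. Let $b'=d^{\bar\pi}$, with $\bar\pi$ from Lemma 3.

Fix a deterministic policy and a history $\tau_g$. The function
$$b\mapsto\mathbb E_b\|\mathrm{Post}(x;b)-\mathrm{Post}(x;b')\|_1$$
is the $\ell_1$ norm of a linear function of $b$, so it is convex. It is always at most $2$. When the window has length $L$, Fact A bounds it by $\xi$ for every $b$ supported outside $\mathcal U$. Its value at $b_g$ is then at most $\xi+2b_g(\mathcal U)$. If the window is shorter, then $g=1$ and $b_g=b'$, so the value is zero. Averaging over $\tau_g$ gives
$$\mathbb E_\pi\|\Psi_{i,h}(b_h)-\Psi_{i,h}(\mathrm{Post}(x_h;b'))\|\le6\xi . \tag{5}$$

**Step 3: Estimating the model.** Let $\nu(x)$ be the probability of the observations in $x$ when $s_g\sim b'$ and the actions in $x$ are played. Each entry of $\nu(x)\Psi_{i,h}(\mathrm{Post}(x;b'))$ is the mean of an observed $[0,1]$-valued variable. To sample it, run $\bar\pi$, then the actions in $x$, and then $a$.

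Estimate every entry to within $\zeta$, using the same episodes for all agents. Cap each reward entry at the corresponding probability entry, which keeps the errors at most $\zeta$. Divide by the sum $\hat\nu(x)$ of the probability entries to obtain $\hat\Psi_{i,h}(x)$. If $\hat\nu(x)=0$, use any law and zero rewards. The triangle inequality gives
$$\nu(x)\,\|\Psi_{i,h}(\mathrm{Post}(x;b'))-\hat\Psi_{i,h}(x)\|\le2O\zeta+2|\nu(x)-\hat\nu(x)|\le4O\zeta .$$

Since $b'\ge\phi$ outside $\mathcal U$, every policy has $\mathbb P_\pi(x_h=x,\ s_g\notin\mathcal U)\le\nu(x)/\phi$. Therefore
$$\mathbb E_\pi\|\Psi_{i,h}(\mathrm{Post}(x_h;b'))-\hat\Psi_{i,h}(x_h)\|\le4\xi+(AO)^L\cdot\frac{4O\zeta}{\phi}.$$
Take $\zeta=\xi\phi/(4O(AO)^L)$. Together with (5), this shows that the model is $11\xi$-accurate.

Finally, take $\xi=\epsilon/(88H^2)$ and apply Steps 2 and 3 of Section 7.3. Hoeffding's inequality and a union bound over all estimates and all calls to Fact B give the stated complexity. ∎

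### 7.5 Proof of Corollary 5

The first part is Theorem 3. For the second, take a 3CNF formula with $v$ variables and $m\le Cv^3$ clauses. Let $H$ be the least horizon with $\lfloor W(H)/2\rfloor\lceil\log_2H\rceil\ge v$. Minimality and the growth condition give $W(H)\log H\le Cv$ for large $v$. Since $W\to\infty$, we have $H=2^{o(v)}$.

Split the variables into $K=\lfloor W/2\rfloor$ chosen rounds with $q=\lceil\log_2H\rceil$. Then $F=0$ if the formula is satisfiable, and $F\ge1$ otherwise. Apply Theorem 1 with $\epsilon=1/(16R)$, so that $N\le\mathrm{poly}(H)$.

Running an $\epsilon$-CCE for $\mathrm{poly}(H)$ episodes estimates $V_1^\pi$ to within $1/(8R)$ with high probability. This decides satisfiability. An algorithm with running time $N^{o(W)}=2^{o(v)}$ would therefore contradict randomized ETH. ∎

### 7.6 Proof of Theorem 6

**Step 1: The games.** Agents $1,\dots,n$ each store a bit, and agent $0$ makes a prediction. All actions lie in $\{0,1\}$. Let $\eta=(1-\gamma)/2$, so that $\epsilon=\eta/(20n^2)$.

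The state at step $h$ is $(\sigma_h,J_h,B_h)$. Here $\sigma_h\in\{0,1\}$ and $J_h\in[n]$ are fresh and uniform. The bit $B_h$ is the previous action of agent $J_h$, with $B_1=0$.

The observation shows $\sigma_h$ exactly. It shows $(J_h,B_h)$ with probability $1-\eta$, and a uniformly random pair otherwise. One agent receives it and shares it at once, so $O=4n$. The calculation in Step 5 of Section 7.1 shows that this emission is $\gamma$-observable.

Agent $j\in[n]$ earns $1$ at each step, except in two cases, when it is *fined* and earns $0$:

- $h=j$ and $a_{j,h}\ne\sigma_h$;
- $h>j$, $J_h=j$ and $a_{j,h}\ne B_h$.

Agent $0$ earns $\mathbb 1[a_{0,h}=0]$ at steps $h\le n$. At step $H=n+1$ it earns $\mathbb 1[a_{0,H}=f(Y)]$, where $Y=(a_{1,H},\dots,a_{n,H})$. The function $f:\{0,1\}^n\to\{0,1\}$ indexes the family and is the only unknown.

**Step 2: Every equilibrium remembers all the bits.** Fix an $\epsilon$-CCE. Agent $j$ can avoid all fines, whatever the others do, by playing $\sigma_j$ from step $j$ onward. Its expected number of fines is therefore at most $\epsilon$.

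Condition on the seed and on the play before step $h$. Any given pair is displayed with probability at most $1/n$. It is displayed together with the event $J_h=j$ with probability at least $\eta/(2n^2)$. So, given everything that agent $j$ knows, $J_h=j$ has probability at least $\eta/(2n)$.

Thus, for $h>j$, a fine occurs with probability at least $\frac\eta{2n}\mathbb P(a_{j,h}\ne a_{j,h-1})$. At $h=j$ it occurs with probability $\mathbb P(a_{j,j}\ne\sigma_j)$. Summing over $h$ gives $\mathbb P(a_{j,H}\ne\sigma_j)\le2n\epsilon/\eta$. With $\sigma=\sigma_{1:n}$, a union bound gives
$$\mathbb P(Y\ne\sigma)\le2n^2\epsilon/\eta=1/10 .$$

**Step 3: Every equilibrium predicts $f$.** Let $E$ be the event that agent $0$ plays $0$ at all steps $h\le n$. Its equilibrium value is at most $n-\mathbb P(E^c)+\mathbb P(a_{0,H}=f(Y))$.

Consider the deviation that plays $0$ for $n$ steps and then plays $f(\sigma)$. Couple the two plays by using the same seed and the same other randomness. On $E$ they agree until agent $0$'s last action, so the others cannot react to the deviation. It therefore earns at least $n+\mathbb P(E,\,Y=\sigma)$. The CCE inequality gives
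$$\mathbb P(a_{0,H}=f(Y))\ge\mathbb P(E,\,Y=\sigma)+\mathbb P(E^c)-\epsilon\ge9/10-\epsilon .$$
Hence $\mathbb P(a_{0,H}=f(\sigma))\ge8/10-\epsilon\ge3/4$.

**Step 4: Counting queries.** Draw $f$ uniformly at random. An episode or a generative query reveals at most one value of $f$. After $T$ of them, the unrevealed values are uniform and independent of the output policy. The law of play under a fixed policy does not depend on $f$, and $\sigma$ is uniform. So the probability that $a_{0,H}=f(\sigma)$, averaged over $f$ and the algorithm, is at most $1/2+T/2^{n+1}$.

By Step 3, an algorithm that succeeds with probability $3/4$ makes this average at least $9/16$. Therefore $T\ge2^{n-3}$. ∎

## 8 Concluding Remarks

For two-agent observable POSGs with unrestricted dynamics, the worst-case cost of finding an equilibrium is determined by how long the agents go without synchronizing. Short delays do not suffice, and strategy independence is not necessary. For a designer who wants worst-case guarantees, an occasional complete exchange is worth more than a constant stream of slightly late messages. No sharing schedule can be more generous than full sharing, and even that leaves the curse of multiagents in place.

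Several cases remain open. With three or more agents, the width can exceed the width of every pair, and our bounds then do not match. Our hardness results do not cover Nash equilibria of cooperative games. Theorem 6 uses inverse-polynomial accuracy, and we do not know whether the curse persists when the error is a constant fraction of the horizon. Finally, we have not treated messages that arrive out of order, or schedules that depend on the play.
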